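# Strongly Convex Minimization with Subquadratic Memory Needs Superpolynomially Many Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and its strongly convex variant SAdam store a few vectors, and their guarantees degrade polynomially with the conditioning of the problem. Cutting-plane methods store a $d\times d$ matrix and need only $\mathrm{poly}(d,\log\kappa)$ gradients, where $\kappa$ is the condition number. We prove that no gradient method has both advantages. For every $\delta\in(0,1)$ and $\kappa=d^p$, with $p$ between a large constant and $d$, a randomized algorithm with $d^{2-\delta}$ bits of memory needs $d^{\Omega(\delta\log p)}$ gradient queries to halve its initial optimality gap. The objective is fixed and smooth, and its gradients are returned exactly. The algorithm may perform arbitrary computation and write very long queries, but it does not receive function values. To our knowledge, this is the first superpolynomial memory–query lower bound for minimizing a fixed convex function from noiseless gradients.

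## 1 Introduction

Adaptive gradient methods learn a preconditioner while they optimize. A full matrix is expensive to store, so Adagrad (Duchi et al., 2011) is usually run with a diagonal one, as is Adam (Kingma & Ba, 2015). Wang et al. (2019) asked whether Adam can exploit strong convexity. Their algorithm SAdam has logarithmic regret on $\lambda$-strongly convex losses, but its bound is proportional to $1/\lambda$, like that of gradient descent.

With enough memory, this polynomial dependence disappears. Cutting-plane methods minimize a smooth strongly convex function with $\mathrm{poly}(d,\log\kappa)$ gradients and $d^2\,\mathrm{polylog}(d\kappa)$ bits. It is natural to ask whether a diagonal, sketched or factored preconditioner, or any other use of subquadratic memory, can do the same. This is the gradient-oracle form of the question of Woodworth & Srebro (2019) on optimization with limited memory. Known lower bounds exclude only particular polynomials in $d$.

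In this paper, we exclude every polynomial. The hard functions have condition number $1+o(1)$ after one fixed linear change of variables. Thus an almost perfect preconditioner exists, but an algorithm with small memory can neither store it nor cheaply recompute its action.

The proof has three parts. First, we add to a multiscale linear map a small random vector field, which hides each scale until all the stiffer scales have been projected out. Second, we show that these projections cannot be amortized, so each scale multiplies the cost by $d^{\Omega(\delta)}$. Third, although the resulting field is not a gradient field, we construct a strongly convex function whose gradient equals it at all queried points with high probability.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm, and we set $\|z\|_J^2=z^\top Jz$. The distance $\mathrm{dist}$ is Euclidean, $e_1$ is the first coordinate vector, and $X-X$ is the set of differences of points of $X$. The letter $C$ denotes absolute constants, and $\log$ has base 2. Terms $o(1)$ vanish as $d\to\infty$ for fixed $\delta$.

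## 2 Related Work

Marsden et al. (2022) proved that algorithms with $d^{5/4-\delta}$ bits need polynomially more than $d$ queries for Lipschitz convex minimization. Blanchard et al. (2023a), Chen & Peng (2023) and Menart et al. (2026) strengthened this tradeoff. As far as we know, all bounds in this line are fixed powers of $d$, up to logarithmic factors. They also allow the oracle to return function values, which ours does not. On the algorithmic side, Blanchard et al. (2023b) give cutting-plane methods with $O(d^2\log(1/\epsilon))$ bits and polynomially many queries.

The closest earlier result is due to Blanchard (2024). For the feasibility problem, he proved $\mathrm{poly}(1/\epsilon)$ query lower bounds against deterministic algorithms with subquadratic memory, and against randomized algorithms with memory below $d^{5/4}$. Yu & Blanchard (2026) obtain exponential tradeoffs for feasibility at high accuracy. As Blanchard points out, feasibility lower bounds do not transfer to convex minimization. His oracles change over time, whereas gradients must all come from one convex function. We borrow his nesting of time scales, together with the principle of Marsden et al. that small memory holds few vectors nearly orthogonal to a random matrix. Sharan et al. (2019) study related questions for random samples.

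Several tools come from elsewhere:

- Kelner et al. (2022) studied objectives made of components at separated scales.
- Lemma 1 is a quantitative analogue of Alberti's (1991) Lusin theorem for gradients. Its proof uses random partitions in the manner of Lee & Naor (2005).
- Lemma 3 starts from the Gaussian conditioning technique of Bolthausen (2014).
- Lemma 4 follows the Wishart arguments of Sun et al. (2019) and Braverman et al. (2020).

## 3 The Lower Bound

We first describe the model, then state the results, and finally construct the hard instance.

### 3.1 The Model

Throughout, $\kappa=d^p$ and $N=d^{\lfloor\sqrt p\rfloor}$.

**Definition 1.** The class $\mathcal F_\kappa$ consists of the $C^\infty$ functions $f:\mathbb R^d\to\mathbb R$ with $\|\nabla f(0)\|=1$ and $\frac12I\preceq\nabla^2f\preceq\frac\kappa2I$ everywhere. Their minimizers have norm at most 2.

**Definition 2.** An *$M$-bit gradient algorithm* has states $S_t\in\{0,1\}^M$, with $S_0$ fixed, and free access to a random string $\omega$ of any length. In round $t$ it computes
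$$x_t=\mathrm{query}_t(S_{t-1},\omega),\qquad S_t=\mathrm{update}_t(S_{t-1},\nabla f(x_t),\omega).$$
Its output $\hat x$ is a function of the last state and $\omega$. All these maps are arbitrary measurable functions.

**Assumption 1.** All queries lie in $\mathcal X=\{x\in2^{-N}\mathbb Z^d:\|x\|_\infty\le2^N\}$.

The number $N$ is much larger than the query bound below. An algorithm that writes its queries in binary therefore satisfies Assumption 1 unless its running time already exceeds that bound.

### 3.2 Theoretical Guarantees

**Theorem 1.** *There are absolute constants $c,p_0>0$ such that the following holds. Let $\delta\in(0,1)$, let $d$ be sufficiently large in terms of $\delta$, and let $p_0\le p\le d$. Suppose an $M$-bit gradient algorithm with $M\le d^{2-\delta}$ satisfies Assumption 1 and makes at most*
$$d^{\,c\,\delta\log p}$$
*queries. Then there is $f\in\mathcal F_\kappa$ such that, with probability at least $1/3$,*
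$$f(\hat x)-\min f>\tfrac12\big(f(0)-\min f\big).$$
*Moreover, $f$ can be chosen so that $(1-\frac1d)J\preceq\nabla^2f\preceq(1+\frac1d)J\preceq\kappa^{1/3}I$ everywhere, for one fixed matrix $J$.*

**Remark 1.** Taking $p$ to be a large constant shows that no gradient algorithm, with queries of polynomial length, combines $d^{2-\delta}\,\mathrm{polylog}(\kappa)$ bits with $\mathrm{poly}(d,\log\kappa)$ queries. The bound is superpolynomial in $d$ as soon as $\kappa$ is, and it equals $d^{\Omega(\log d)}$ when $p=d^{\Omega(1)}$. It applies to finite-precision implementations of Adam, SAdam and limited-memory quasi-Newton methods, with any hyperparameter schedule.

The result carries over to the normalization used in earlier work.

**Corollary 2.** *Let $\delta,d,p$ be as in Theorem 1, and let $\epsilon=d^{-p}$. Suppose a $d^{2-\delta}$-bit gradient algorithm satisfying Assumption 1 finds an $\epsilon$-minimizer of every smooth 1-Lipschitz convex function on the unit ball with probability greater than $2/3$. Then it makes more than $d^{c\delta\log p}$ queries.*

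### 3.3 The Hard Instance

**Parameters.** Set
$$P=\Big\lfloor\frac{\log p}{16}\Big\rfloor,\quad m=\lfloor d^{\delta/20}\rfloor,\quad T=m^{P-1},\quad k=\Big\lfloor\frac d{m^{11}}\Big\rfloor,\quad s=12m^2k,\quad\tau=m^{-5}.$$
Let $\lambda_a=d^{-2}(1+\tau)^{a-1}$ for $a=1,\dots,b$, where $b$ is maximal subject to $\lambda_b\le1$. Put $h=\lfloor d/(2Pb)\rfloor$ and $n=bh$. Let $D$ be the $n\times n$ diagonal matrix in which each $\lambda_a$ appears $h$ times.

We have $P\le\log d$, $b\le Cm^5\log d$ and $h\ge d/m^6$. It follows that
$$s\le h/4,\qquad s^2+M+\log^2d=o(hk),\qquad\tau\sqrt{d/h}=o(k/s).\tag{1}$$
For suitable $c$ and $p_0$, we also have $P\ge2$, $T\ge d^{c\delta\log p}$ and $N\ge\max\{d^2,2T+2\}$.

**The linear part.** Let $A_1,\dots,A_P$ be independent matrices with $d$ columns and i.i.d. $\mathcal N(0,1/d)$ entries. For $j<P$, the matrix $A_j$ has $n$ rows and $W_j=A_j^\top DA_j$. Put $W_P=A_P^\top A_P$. A fair coin determines the number of rows of $A_P$, so that the total number of rows is either $d-1$ (the *singular case*) or $d$ (the *square case*).

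Define $\kappa_P=N^{102}$ and $\kappa_{j-1}=\kappa_j^{16}$, and let
$$J_j=I+\sum_{i=1}^j\kappa_iW_i,\qquad J=J_P,\qquad\|z\|_j=\|z\|_{J_j}.$$
The event $\mathcal B=\{\max_j\|A_j\|\le3\}$ has probability at least $1-Pe^{-d/2}$, by the standard Gaussian norm bound. Since $\kappa_1\le d^{102p^{3/4}}\le\kappa^{1/4}$, on $\mathcal B$ we have $2\|J\|\le\kappa^{1/3}$.

**The mask.** Let
$$\varrho(u)=\sum_{a\in\mathbb Z,\ |a|\le4N}(1-|u|/2^a)_+,\qquad\text{so that }0\le\varrho\le9N.$$
This is the covariance function of a process $\zeta=\sum_a\zeta_a$ on $\mathbb R$. Here the $\zeta_a$ are independent, and $\zeta_a$ takes independent uniform signs on the cells of a uniformly shifted grid of mesh $2^a$. Hence
$$\Sigma_J(x,x')=\mathbb E_{g\sim\mathcal N(0,J)}\int_0^{\langle g,x\rangle}\!\!\int_0^{\langle g,x'\rangle}\varrho(u-v)\,dv\,du$$
is a covariance kernel. Given $J$, let $\xi:\mathcal X\to\mathbb R^d$ have independent coordinates, each a centered Gaussian field with kernel $\Sigma_J$. Note that $\xi(0)=0$. Define
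$$F(x)=Jx-e_1+\theta\,\xi(x),\qquad\theta=N^{-20}.\tag{2}$$
The field $F$ is drawn once, before the algorithm starts. Appendix A proves that $F$ is hard, and that it can be replaced by the gradient of a function in $\mathcal F_\kappa$.

## 4 Conclusion and Future Work

Gradient methods with subquadratic memory cannot combine a polylogarithmic dependence on the condition number with a polynomial dependence on the dimension. This holds even when one fixed preconditioner would make the problem trivial.

We do not settle the version of the Woodworth–Srebro question in which the oracle also returns exact function values. Our function's gradient differs from $F$ on thin layers that gradient queries do not find, and bisection on function values could locate them. We also do not claim that the exponent $\log p$ is optimal.

## A Proof of Theorem 1

We use four lemmas, proved in Appendices C–F. The first turns $F$ into a gradient.

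**Lemma 1.** *With probability $1-o(1)$ over $(J,\xi)$, there is a random $C^\infty$ function $f$ with the following properties. It always satisfies $\nabla f(0)=-e_1$ and $(1-\frac1d)J\preceq\nabla^2f\preceq(1+\frac1d)J$. For each $x\in\mathcal X$,*
$$\Pr[\nabla f(x)\ne F(x)\mid J,\xi]\le N^{-2}.$$

The second says that $F$ reveals $W_j$ only on a certain subspace $V_j$. Given queries $x_1,x_2,\dots$, put $x_0=0$ and start from $V_j=\{0\}$. When $x_t$ arrives, go through the differences $z$ of $x_0,\dots,x_t$ in a fixed order, and add $z$ to $V_j$ whenever
$$\mathrm{dist}(z,V_j)>\kappa_j^{-2}\|z\|_{j-1}.\tag{3}$$
This rule does not use $W_j$. After it has been applied, no difference satisfies (3).

**Lemma 2.** *Fix $j\le P$, an integer $r$, and a deterministic procedure, with no memory bound, that makes fewer than $N$ adaptive queries to $F$. There is a randomized simulator of its transcript with the following properties.*

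- *It knows $W_i$ for $i\ne j$, and its description does not depend on the law of $W_j$.*
- *It accesses $W_j$ only through products with the successive orthonormal basis vectors of $V_j$. It aborts if $\dim V_j$ would exceed $r$.*
- *For every event $E\subseteq\mathcal B\cap\{\dim V_j\le r\}$ determined by the matrices and the transcript,*
$$\Pr[E]\le(1+1/N)\Pr\nolimits_{\rm sim}[E]+e^{-N^4}.$$

The last two lemmas concern algorithms that access a matrix through adaptive products.

**Lemma 3.** *Let $j<P$. Suppose an algorithm multiplies $W_j$ by at most $s$ adaptively chosen orthonormal vectors, which form the columns of $Q$. The probability that $\|A_j\|\le3$ and $Q^\top W_jQ$ has at least $k$ eigenvalues below $d^{-4}$ is at most $e^{-hk/8}$.*

**Lemma 4.** *Suppose an algorithm makes at most $3k$ adaptive products with $W_P$. The laws of its output in the singular and square cases are at total variation distance $o(1)$.*

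We bound the algorithm's success probability on the random instance. We may therefore fix $\omega$ and assume that exactly $T$ queries are made. Until Step 5, the queries are answered by $F$.

Call a finite set $X$ *$r$-flat at level $j$* if there is a subspace $K$ of dimension at most $r$ such that
$$\mathrm{dist}(z,K)\le\kappa_j^{-1/4}\|z\|_j\qquad\text{for all }z\in X-X.$$
Query sets always include $0$.

**Step 1: if the query set is $r$-flat at level $j-1$, with $r\ge1$, then $\dim V_j<3r$.**

Suppose not. Form a matrix from the first $3r$ vectors added to $V_j$, each normalized so that $\|z\|_{j-1}=1$. By (3), the product of its singular values exceeds $\kappa_j^{-6r}$.

Its columns have Euclidean norm at most 1. They lie within $\kappa_{j-1}^{-1/4}=\kappa_j^{-4}$ of a subspace of dimension $r$. So all its singular values are at most $\sqrt d$, and $2r$ of them are at most $\sqrt d\,\kappa_j^{-4}$. Hence $\kappa_j^{-6r}<d^{3r/2}\kappa_j^{-8r}$, which is false.

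**Step 2: flatness improves from one level to the next.**

Let $j<P$, and let $X$ be the query set of a procedure as in Lemma 2. We claim that
$$\Pr\big[\mathcal B,\ X\text{ is }4m^2k\text{-flat at level }j-1,\ X\text{ is not }k\text{-flat at level }j\big]\le2e^{-hk/8}+e^{-N^4}.\tag{4}$$

On this event, $\dim V_j\le s$ by Step 1. Let $Q$ be the orthonormal basis of $V_j$. For $z\in X-X$, let $\bar z$ be its projection on $V_j$. Then $\|z-\bar z\|\le\kappa_j^{-2}\|z\|_j$, and so
$$\|W_j^{1/2}\bar z\|\le(\kappa_j^{-1/2}+3\kappa_j^{-2})\|z\|_j\le2\kappa_j^{-1/2}\|z\|_j.$$
Let $K\subseteq V_j$ be the subspace corresponding to the eigenvalues of $Q^\top W_jQ$ below $16\kappa_j^{-1/2}$. Then
$$\mathrm{dist}(z,K)\le\big(\kappa_j^{-2}+\tfrac12\kappa_j^{-1/4}\big)\|z\|_j\le\kappa_j^{-1/4}\|z\|_j.$$
As $X$ is not $k$-flat, we have $\dim K>k$. Since $16\kappa_j^{-1/2}<d^{-4}$, Lemmas 2 and 3 give (4).

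**Step 3: induction over time windows.**

For $0\le j<P$, split the $T$ rounds into consecutive *$j$-windows* of length $m^j$. Let $\mathcal E_j$ be the event that the joint query set of any two $j$-windows, possibly equal, is $k$-flat at level $j$. The event $\mathcal E_0$ always holds, because two queries span at most $2\le k$ dimensions.

Suppose $\mathcal E_{j-1}$ holds. Two $j$-windows contain at most $2m$ windows of level $j-1$. By summing the subspaces of all pairs of these, their joint query set is $4m^2k$-flat at level $j-1$.

Now fix two $j$-windows and two strings in $\{0,1\}^M$. Consider running the algorithm through each window, starting from the corresponding string as its state. This is a deterministic procedure with at most $2T<N$ queries, so (4) applies to it. The actual queries in the two windows are those of one of these $4^M$ procedures. A union bound and (1) give
$$\Pr[\mathcal B\cap\mathcal E_{j-1}\setminus\mathcal E_j]\le T^2\,4^M\big(2e^{-hk/8}+e^{-N^4}\big)=o(1/P).$$
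The whole run is a single $(P-1)$-window. Thus, in both the singular and square cases, its query set is $k$-flat at level $P-1$ with probability $1-o(1)$.

**Step 4: the two cases are indistinguishable.**

By Steps 1 and 3, $\dim V_P<3k$ with probability $1-o(1)$. Apply Lemma 2 with $j=P$ and $r=3k$. In each case, the real and simulated transcripts are at total variation distance $o(1)$. By Lemma 4, the two simulated laws are also at distance $o(1)$. Hence so are the two laws of $\hat x$.

**Step 5: a successful output distinguishes the cases.**

Let $f$ be given by Lemma 1. Given $(J,\xi)$, the run against $F$ is a fixed sequence of $T$ points. The runs against $F$ and $\nabla f$ therefore coincide with probability $1-o(1)$. On $\mathcal B$, the function $f$ has all the properties listed in the theorem. If $\mathcal B$ or the conclusion of Lemma 1 fails, use $\frac12\|x\|^2-\langle e_1,x\rangle$ instead.

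Say that $\hat x$ *succeeds* if $f(\hat x)-\min f\le\frac12(f(0)-\min f)$. The Hessian bounds give
$$\tfrac14\|x\|_J^2\le f(x)-f(0)+\langle e_1,x\rangle\le\tfrac34\|x\|_J^2.\tag{5}$$

*Singular case.* The common kernel of the $A_j$ is spanned by a uniformly random unit vector $v$, and $Jv=v$. With probability $1-o(1)$, we have $\langle e_1,v\rangle^2\ge N^{-3}$. Minimizing the upper bound in (5) along $v$ gives $f(0)-\min f\ge N^{-3}/3$. So success implies
$$\langle e_1,\hat x\rangle\ge f(0)-f(\hat x)\ge N^{-3}/6>N^{-4}.$$

*Square case.* A $d\times d$ standard Gaussian matrix has least singular value below $t/\sqrt d$ with probability at most $Ct$ (Edelman, 1988). So with probability $1-o(1)$, the matrix obtained by stacking the $A_j$ has least singular value at least $N^{-2}$. Since $D\succeq d^{-2}I$, this gives $J\succeq\kappa_PN^{-6}I$. Success implies $f(\hat x)\le f(0)$, and then (5) gives
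$$\langle e_1,\hat x\rangle\le4N^6/\kappa_P<N^{-4}.$$

By Step 4, the success probabilities in the two cases sum to at most $1+o(1)$. The overall success probability is thus at most $1/2+o(1)$, uniformly in $\omega$. Averaging over $\omega$, some fixed $f$ makes the algorithm fail with probability at least $1/3$. ∎

## B Proof of Corollary 2

Put $\beta=\kappa^{1/3}$. For $f$ as in Theorem 1, the function $\tilde f(x)=f(2x)/(6\beta)$ is 1-Lipschitz on the unit ball, and the ball contains its minimizer. Since $f$ is $\beta$-smooth and $\|\nabla f(0)\|=1$,
$$\tilde f(0)-\min\tilde f\ge\frac1{12\beta^2}\ge2\epsilon.$$
An $\epsilon$-minimizer of $\tilde f$ therefore halves the gap of $f$. Each query $x$ in the unit ball is answered by one query to $f$ at $2x\in\mathcal X$. The claim follows from Theorem 1. ∎

## C Proof of Lemma 1

Each coordinate of $\xi(x)-\xi(x')$ has variance at most $9N\|x-x'\|_J^2$, and $\log|\mathcal X|\le CdN$. By a Gaussian union bound, with probability $1-o(1)$,
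$$\|\xi(x)-\xi(x')\|\le CdN\|x-x'\|_J\le N^2\|x-x'\|_J\qquad\text{for all }x,x'\in\mathcal X.$$
Assume this event and $\mathcal B$. Put $\mathcal Y=J^{1/2}\mathcal X$ and $\eta(J^{1/2}x)=\theta J^{-1/2}\xi(x)$. Since $J\succeq I$, the map $\eta$ is $N^{-18}$-Lipschitz on $\mathcal Y$. Also $\eta(0)=0$, and all nonzero distances in $\mathcal Y$ lie in $[2^{-N},2^{3N}]$.

**Construction.** Take nested dyadic partitions of $\mathbb R^d$ into cubes of side $2^a$, for $-2N\le a\le3N$. Translate them all by one uniform vector in $[0,2^{3N})^d$. Each of the smallest cubes contains at most one point of $\mathcal Y$.

For every cube $R$ that meets $\mathcal Y$, choose $w_R\in R\cap\mathcal Y$. Put $v_R=\eta(w_R)-\eta(w_{R^+})$, where $R^+$ is the parent of $R$, and $w_{R^+}=0$ for the largest cubes. If $R$ has side $2^a$, then $\|v_R\|\le2\sqrt d\,2^aN^{-18}$.

Let $\gamma=N^{-4}$. Choose a smooth cutoff $\chi_R$, supported in the interior of $R$, that equals 1 at distance at least $\gamma2^a$ from the boundary. A product of one-dimensional cutoffs satisfies
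$$\|\nabla\chi_R\|\le\frac{C\sqrt d}{\gamma2^a},\qquad\|\nabla^2\chi_R\|\le\frac{Cd}{(\gamma2^a)^2}.$$
Define
$$\psi(w)=\sum_R\chi_R(w)\langle v_R,w-w_R\rangle,\qquad f(x)=\tfrac12\|x\|_J^2-\langle e_1,x\rangle+\psi(J^{1/2}x).$$

**Curvature.** At any point, at most one cube of each scale contributes to $\psi$. Its contribution to the Hessian has norm at most $Cd^2\gamma^{-2}N^{-18}$. There are $5N+1$ scales, so $\|\nabla^2\psi\|\le Cd^2N^{-9}\le1/d$. This gives the Hessian bounds for $f$.

**Agreement with $F$.** Call $w\in\mathcal Y$ *padded* if, at every scale $a$, it is farther than $\gamma2^a$ from the boundary of its cube. A fixed $w$ fails to be padded with probability at most $2\gamma d(5N+1)\le N^{-2}/2$.

If $w=J^{1/2}x$ is padded, then $\nabla\psi(w)=\sum_{R\ni w}v_R$, which telescopes to $\eta(w)$. Hence $\nabla f(x)=F(x)$.

If $0$ is not padded, replace $\psi$ by zero. Then $\nabla f(0)=-e_1$ always, and the failure probability at each $x$ is at most $N^{-2}$. ∎

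## D Proof of Lemma 2

We first compare the laws of $F$ on a fixed set. For distinct points $X=\{0,x_1,\dots,x_t\}\subseteq\mathcal X$, let $\pi_J$ be the Gaussian density of $(F(x_1),\dots,F(x_t))$ given $J$.

**Lemma 5.** *Let $t<N$ and $I\preceq J'\preceq J\preceq\kappa I$. Suppose that*
$$\|(J-J')z\|\le N^{-100}\|z\|_J\qquad\text{for all }z\in X-X.$$
*If $y$ has squared Mahalanobis distance at most $N^5$ from the mean of $\pi_J$, then $|\ln\pi_J(y)-\ln\pi_{J'}(y)|\le N^{-3}$.*

*Proof.* Take a minimum spanning tree of $X$ for $\|\cdot\|_J$. For an edge $e=(x,x')$, let $\ell_e=\|x-x'\|_J$. Apply to both laws the invertible change of variables to the increments $(F(x)-F(x'))/(\theta\ell_e)$.

On each edge, the two means now differ by at most $N^{-80}$. The covariances are $\Gamma\otimes I_d$ and $\Gamma'\otimes I_d$ for some $t\times t$ matrices $\Gamma,\Gamma'$. We show that
$$\Gamma\succeq N^{-7}I,\qquad\max_{e,e'}|\Gamma_{ee'}-\Gamma'_{ee'}|\le CN^{-23}.\tag{6}$$
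Let $g\sim\mathcal N(0,I)$ and $u_x=\langle g,J^{1/2}x\rangle$.

*First bound.* With probability at least $1/2$, all $x,x'\in X$ satisfy
$$|u_x|\le2^{3N},\qquad|u_x-u_{x'}|\ge\|x-x'\|_J/(2N^2).$$
Fix such a $g$, and let $I_1,\dots,I_t$ be the gaps between consecutive points $u_x$. Given coefficients $(c_e)$, there are numbers $(b_i)$ such that every function $\varphi$ on these points satisfies
$$\sum_{e=(x,x')}c_e\frac{\varphi(u_x)-\varphi(u_{x'})}{\ell_e}=\sum_ib_i\cdot(\text{increment of }\varphi\text{ across }I_i).$$

Let $e^*$ maximize $|c_e|$. Removing $e^*$ splits the tree into two parts, and by minimality they are at distance at least $\ell_{e^*}$. Let $\varphi$ equal $\ell_{e^*}$ on one part and $0$ on the other. This function is $2N^2$-Lipschitz in $u$, so $|c_{e^*}|\le2N^2\sum_i|b_i||I_i|$. By Cauchy–Schwarz,
$$\sum_ib_i^2|I_i|^2\ge\|c\|^2/(4N^6).$$

Now let $\varphi$ be a primitive of the process $\zeta$ from Section 3.3. Whatever the grid shifts, each $I_i$ contains a whole cell of length at least $|I_i|/4$, and all cell signs are independent. The variance of the sum is therefore at least $\frac1{16}\sum_ib_i^2|I_i|^2$. Averaging over $g$ gives $c^\top\Gamma c\ge\|c\|^2/(128N^6)$.

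*Second bound.* Put $O=(J^{-1/2}J'J^{-1/2})^{1/2}$ and $u'_x=\langle g,OJ^{1/2}x\rangle$. These projections have the law that defines $\Sigma_{J'}$. For $w=J^{1/2}z$ with $z\in X-X$,
$$\|(O-I)w\|\le\|(O^2-I)w\|\le N^{-100}\|w\|.$$
For $w\neq0$, the ratio $\langle g,(O-I)w\rangle/\langle g,w\rangle$ is a possibly degenerate Cauchy variable, with location and scale at most $N^{-100}$ in absolute value. Hence, outside an event of probability $CN^{-48}$, all ratios $(u'_x-u'_{x'})/(u_x-u_{x'})$ lie within $N^{-50}$ of 1.

In that case, the piecewise linear map sending each $u_x$ to $u'_x$ has all its slopes within $N^{-50}$ of 1. Such a relative change in the argument changes $\varrho$ by at most $CN^{-49}$. Substitute this map in the double integral defining $\Gamma'_{ee'}$. The normalized integrals for $\Gamma$ and $\Gamma'$ then differ by at most $CN^{-49}|\alpha_e\alpha_{e'}|$, where $\alpha_e=(u_x-u_{x'})/\ell_e$ is standard Gaussian.

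Both normalized integrals have $L^2$ norm at most $CN$. By Cauchy–Schwarz, the exceptional event contributes at most $CN\cdot N^{-24}$. This proves (6).

*Conclusion.* By (6), $\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I\|\le CN^{-15}$. The Mahalanobis distance between the two means is at most $N^{-76}$. The log-densities at $y$ thus differ by at most $CN^{-15}(dN+N^5)+CN^{-73}\le N^{-3}$. ∎

We now define the simulator. It answers a repeated query as before, and it answers $0$ by $-e_1$. We may thus assume that all queries are distinct and nonzero.

On receiving $x_t$, the simulator updates $V_j$ and obtains $W_jQ$, where $Q$ is the orthonormal basis of $V_j$. It computes
$$\widehat W=W_jQ(Q^\top W_jQ)^+Q^\top W_j,$$
where $+$ denotes the pseudoinverse. This matrix satisfies $0\preceq\widehat W\preceq W_j$ and $\widehat WQ=W_jQ$. Let $J^{(t)}$ be $J$ with $W_j$ replaced by $\widehat W$. The simulator draws the answer $y_t$ from $\pi_{J^{(t)}}$, conditioned on its previous answers.

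On $\mathcal B$, every difference $z$ of $x_0,\dots,x_t$ satisfies
$$\|(J-J^{(t)})z\|\le9\kappa_j\,\mathrm{dist}(z,V_j)\le9\kappa_j^{-1}\|z\|_J\le N^{-100}\|z\|_J.$$

Each query is determined by the earlier answers. So, given the matrices, the real transcript has density $\prod_t\pi_J(y_t\mid y_{<t})$, and the simulated one has density $\prod_t\pi_{J^{(t)}}(y_t\mid y_{<t})$.

The squared Mahalanobis distance of $y_{\le t}$ under $J$ is the sum of its squared standardized innovations. It is nondecreasing in $t$, and under the real law it is dominated by a $\chi^2_{dN}$ variable. It therefore exceeds $N^5$ with probability at most $e^{-N^4}$.

Outside this event, apply Lemma 5 with $J'=J^{(t)}$ to both $y_{\le t}$ and $y_{<t}$. The two $t$-th conditional densities differ by a factor of at most $e^{2N^{-3}}$. The product of these factors is at most $1+1/N$. Integrating over $E$ proves the lemma. ∎

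## E Proof of Lemma 3

Write $A=A_j$. Extra queries cannot decrease the number of small eigenvalues, by interlacing, so we assume there are exactly $s$ queries $q_1,\dots,q_s$. We give the algorithm $y_i=Aq_i$ in addition to $W_jq_i=A^\top Dy_i$.

**A triangular representation.** Let $U_i=\mathrm{span}(Dy_1,\dots,Dy_i)$, and let $\Pi$ denote orthogonal projection. Every observation is a linear measurement of $A$, chosen as a function of earlier observations. Hence, after $i$ queries, the block of $A$ from $\mathrm{span}(q_1,\dots,q_i)^\perp$ to $U_i^\perp$ still has its original Gaussian law.

With independent auxiliary vectors $g_i'\sim\mathcal N(0,I_n/d)$, the vectors
$$g_i=\Pi_{U_{i-1}^\perp}Aq_i+\Pi_{U_{i-1}}g_i'$$
are therefore i.i.d. $\mathcal N(0,I_n/d)$. They satisfy $y_i-g_i\in U_{i-1}$. In matrix form,
$$Y=G+DYZ$$
for some strictly upper triangular $s\times s$ matrix $Z$.

Let $Y_a$ and $G_a$ consist of the $h$ rows belonging to $\lambda_a$, multiplied by $\sqrt{d/h}$. Then $G_a$ has i.i.d. $\mathcal N(0,1/h)$ entries, and
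$$Y_a(I-\lambda_aZ)=G_a.\tag{7}$$

**A likely event.** For an $h\times s$ matrix $H$ with singular values $\sigma_i$, put
$$\Delta(H)=\|H\|_F^2-s-\ln\det(H^\top H)=\sum_i(\sigma_i^2-1-\ln\sigma_i^2).$$
Every term in the sum is nonnegative.

By the Bartlett decomposition, $h\Delta(G_a)$ is a sum of independent terms. Of these, $\binom s2$ are squared standard Gaussians. The others are $X_\nu-h-h\ln(X_\nu/h)$, where $X_\nu\sim\chi^2_\nu$ and $\nu=h,\dots,h-s+1$. Direct integration gives
$$\mathbb E\,e^{(X_\nu-h-h\ln(X_\nu/h))/4}=(h/e)^{h/4}\,2^{(\nu-h)/2}\,\frac{\Gamma(\nu/2-h/4)}{\Gamma(\nu/2)}\le C^{h-\nu+1}.$$
Here $\Gamma$ is the gamma function, and the inequality follows from Stirling's formula and $\nu\ge3h/4$.

Thus $\mathbb E\,e^{h\Delta(G_a)/4}\le e^{Cs^2}$. By Markov's inequality and (1), outside an event of probability $be^{Cs^2-hk/4}\le e^{-hk/8}$,
$$\Delta(G_a)\le k\qquad\text{for all }a.\tag{8}$$

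**A contradiction.** Assume (8) and $\|A\|\le3$. Suppose that an $s\times k$ matrix $\Omega$ with orthonormal columns satisfies $\Omega^\top Q^\top W_jQ\,\Omega\preceq d^{-4}I$. Since $Q^\top W_jQ=Y^\top DY$ and $\lambda_a\ge d^{-2}$, we have
$$\|Y_a\Omega\|^2\le1/d,\qquad\|Y_a\|\le3\sqrt{d/h}.$$

Consider
$$\phi(\lambda)=\det\big(\Omega^\top(I-\lambda Z)^{-1}\Omega\big).$$
We have $\det(I-\lambda Z)=1$. If $\Omega_\perp$ completes $\Omega$ to an orthogonal matrix, Jacobi's complementary minor identity gives $\phi(\lambda)=\det(\Omega_\perp^\top(I-\lambda Z)\Omega_\perp)$. So $\phi$ is a polynomial of degree at most $s\le d$, and $\phi(0)=1$.

Fix any $\lambda\in[d^{-2},1]$, and choose $a$ with $0\le\lambda/\lambda_a-1\le\tau$. By (7),
$$H:=Y_a(I-\lambda Z)=G_a+(\lambda/\lambda_a-1)(G_a-Y_a).$$
Both $H$ and $G_a$ equal $Y_a$ times a matrix of determinant 1. Hence $\det(H^\top H)=\det(G_a^\top G_a)$.

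Since $\ln x\le x/2$, the bound (8) gives $\|G_a\|_F^2\le2(s+k)\le4s$. It follows from (1) that
$$\|H\|_F^2-\|G_a\|_F^2\le C\tau s\sqrt{d/h}\le k.$$
So $\Delta(H)\le2k$, and the product of any $k$ squared singular values of $H$ is at least $e^{-3k}$.

Let $R=(I-\lambda Z)^{-1}\Omega$, so that $HR=Y_a\Omega$. Then
$$d^{-k}\ge\det(R^\top H^\top HR)\ge e^{-3k}\det(R^\top R)\ge e^{-3k}\phi(\lambda)^2.$$
Thus $|\phi|\le(e^3/d)^{k/2}$ on the whole interval $[d^{-2},1]$. The extremal property of Chebyshev polynomials now gives
$$1=|\phi(0)|\le\Big(\frac{1+1/d}{1-1/d}\Big)^{d}\Big(\frac{e^3}d\Big)^{k/2}<1,$$
a contradiction. ∎

## F Proof of Lemma 4

We may assume that there are exactly $3k$ queries and that they are orthonormal. Let $W=A^\top A$, where $A$ has $\nu$ rows and i.i.d. $\mathcal N(0,1/d)$ entries. For a unit vector $q$, put $a=A^\top Aq/\|Aq\|$. By rotational invariance,
$$a=\sqrt{X_\nu/d}\;q+g,\qquad W=aa^\top+W'.$$
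Here $X_\nu\sim\chi^2_\nu$, the vector $g$ is $\mathcal N(0,I/d)$ on $q^\perp$, and $W'$ is a Wishart matrix on $q^\perp$ with $\nu-1$ degrees of freedom. These three objects are independent, and $Wq=\langle a,q\rangle a$.

Reveal $a$, and repeat the argument with $W'$ and the next query. This shows that the law of the transcript depends on $\nu$ only through the independent variables $X_\nu,\dots,X_{\nu-3k+1}$.

In the two cases, the values of $\nu$ are consecutive integers, each at least $d/2-1$. The Kullback–Leibler divergence between $\chi^2_r$ and $\chi^2_{r+1}$ is a Bregman divergence of $\ln\Gamma$ between $r/2$ and $(r+1)/2$, so it is at most $C/r$. The total divergence is at most $Ck/d=o(1)$. Pinsker's inequality completes the proof. ∎
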